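\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\def\R{\mathbb{R}}
\def\eps{\epsilon}
\def\pp{\varphi}
\def\bA{\mathbf{A}}
\def\bM{\mathbf{M}}
\def\bl{\mathbf{l}}
\def\bu{\mathbf{u}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cE{\mathcal{E}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{\Large\textbf{Synchronizing pulse-coupled oscillators of arbitrary dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study all-to-all networks of identical threshold-and-reset oscillators with any number of state variables, coupled by weak non-additive pulses that are excitatory at threshold. No phase reduction is made. Suppose that the infinitesimal phase response curve (iPRC) satisfies the Aeyels--Wylleman condition $Z'(\pp)+Z'(1-\pp)>0$. We prove that an absorption occurs for almost all initial states near the limit cycle. We prove synchronization for almost all such states if the reset is to a single point, or if the oscillator has a monotone memory and its responses at reset and threshold obey an explicit inequality. A more general inequality suffices for initial states whose distance to the cycle is of the order of the pulse strength. The results cover Peskin's model with any number of adaptation currents of bounded total increment, and a class of resonate-and-fire neurons. Some condition beyond the iPRC is necessary: every smooth iPRC that is positive at threshold belongs to a planar oscillator whose networks almost never synchronize.
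\end{abstract}

\section{Introduction}

A threshold-and-reset oscillator follows a differential equation until it reaches a threshold, where it fires and is reset. In a pulse-coupled network each firing displaces the other oscillators. One that is displaced onto the threshold fires at once, and is said to be absorbed. Does the network end up firing in unison?

For oscillators with a single state variable the classical answer is due to Mirollo and Strogatz \cite{MS}, who settled a conjecture of Peskin \cite{Peskin}. If the infinitesimal phase response curve (iPRC) $Z$ of an integrate-and-fire oscillator has positive derivative, then an all-to-all network synchronizes from almost all initial conditions. Aeyels and Wylleman \cite{AW} showed that for pulses of small strength $\eps$ it suffices that
\begin{equation}\label{AW}
Z'(\pp)+Z'(1-\pp)>0,\qquad \pp\in[0,1].
\end{equation}
The scalar theory is surveyed in \cite{MSS}.

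The appeal of a condition on the iPRC is that this curve is defined, and can be measured, for an oscillator of any dimension. The scalar model is presented in \cite{AW} as the reduced description of such an oscillator, on the assumption that it is back on its limit cycle when the next pulse arrives. Near synchrony, however, pulses arrive at intervals of order $\eps$, and the assumption fails however strongly the cycle attracts. It is therefore unclear whether \eqref{AW} synchronizes the oscillators it was meant for. Neurons with adaptation or resonance have been studied through phase reduction, the stability of locked states, and simulation \cite{EPG,GHC,MO,LASO,CGL}. We know of no theorem of Mirollo--Strogatz type for them.

Both halves of the scalar proof break down. That proof shows that the return map expands volume, whereas the full system contracts volume and may not be invertible. It also uses that absorbed oscillators stay together, whereas oscillators that fire together with different internal states can separate again.

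We treat the unreduced network in every dimension. Throughout, the oscillators are smooth and identical, the coupling is all-to-all and non-additive as in \cite{AW}, the pulses are excitatory at threshold, and $\eps$ is below a bound that may depend on the size of the network.

Our first result is that \eqref{AW} alone forces an absorption, for almost all initial states in a neighborhood of the cycle that does not depend on $\eps$ (Theorem \ref{thm:abs}). The initial phases range over the whole circle.

Our main result is synchronization (Theorem \ref{thm:sync}). If the reset is to a single point, \eqref{AW} again suffices. In general we need to know how a pulse received just before or just after a spike changes each of the later interspike intervals. In its simplest form our condition says that the change of the current interval by a pulse at threshold exceeds all the other changes together, in absolute value. Under \eqref{AW} and this condition, almost all initial states within $O(\eps)$ of the cycle synchronize. A variant for oscillators with a monotone memory gives a fixed neighborhood, and applies to neurons with spike-triggered adaptation (Sec.~\ref{sec:neurons}).

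Finally, the iPRC does not decide synchronization (Theorem \ref{thm:fail}). Any smooth iPRC with $Z(1)>0$, including Peskin's, is realized by a planar oscillator with Floquet multiplier zero whose networks synchronize only from a null set of initial phases. In one example satisfying \eqref{AW}, an open set of initial phases does not even approach synchrony.

Several ideas are borrowed. Volume expansion comes from \cite{MS}, and the pairing of the phases $\pp$ and $1-\pp$ from \cite{AW}. We apply both inside invariant cones, a standard tool of partially hyperbolic dynamics. Linearization in the past spike times is used in \cite{GHC,SL}. Higher-order resetting and alternating firing orders appear in \cite{MC,OM}, and the role of the angle between threshold and isochrons in \cite{CGL}. The multiplier in Definition \ref{def:D} is modeled on those of Zames and Falb \cite{ZF}.

\section{Networks of oscillators}

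In this section we put the oscillator in coordinates adapted to its cycle, describe the network by a firing map, and compute what happens to a group of oscillators that fire at nearly the same time.

\subsection{Oscillator model and oscillator interaction}

An oscillator consists of a smooth vector field $F$ on $\R^{1+d}$, a closed smooth hypersurface $\Sigma$ (the threshold), a smooth reset map $R:\Sigma\to\R^{1+d}$, and a smooth family of pulse maps $K_\eps$ with $K_0=\mathrm{id}$. The map $R$ need not be invertible. We normalize the period to $1$ and assume the following.
\begin{enumerate}
\item[P1.] A solution $x_*:[0,1]\to\R^{1+d}$ of $\dot x=F(x)$ meets $\Sigma$ only at time $1$, transversally, and $R(x_*(1))=x_*(0)$.
\item[P2.] Let $y\in\R^d$ be coordinates on $\Sigma$ centered at $x_*(1)$, and $P$ the return map to $\Sigma$. Then $A=DP(0)$ is \emph{stable}, i.e., it has spectral radius less than $1$.
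\item[P3.] At $x_*(1)$ the vector $\partial_\eps K_\eps|_{\eps=0}$ crosses $\Sigma$ transversally, in the same direction as $F$.
\end{enumerate}
We use a norm in which $A$ is a contraction. Let $T(y)$ be the return time and put
\[
\ell(y)=\sum_{k\ge0}\bigl(1-T(P^k y)\bigr),\qquad l=D\ell(0).
\]
Near $0$ the series converges with all its derivatives. To a state near the cycle that will reach $\Sigma$ at the point $y$ after a time $\tau$, we assign the coordinates $(\pp,y)$ with $\pp=1+\ell(y)-\tau$. In these coordinates
\begin{equation}\label{normal}
\dot\pp=1,\quad \dot y=0,\qquad \Sigma=\{\pp=1+\ell(y)\},\qquad R(\pp,y)=(\pp-1,P(y)).
\end{equation}
Without pulses the $k$-th next spike comes after a time $k-\pp+\ell(P^{k-1}y)$. Thus $\pp$ is the asymptotic phase (cf.\ \cite{SKN}).

Write $\partial_\eps K_\eps(\pp,0)|_{\eps=0}=(Z(\pp),Y(\pp))$. Then $Z$ is the iPRC. To first order, a pulse at phase $\pp$ advances the $k$-th next spike by $\eps Z_k(\pp)$, where
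\[
Z_k=Z-lA^{k-1}Y,\qquad k\ge1.
\]
Property P3 says that $c:=Z_1(1)>0$. With $Z_0=0$, the difference $Z_k-Z_{k-1}$ measures the shortening of the $k$-th interspike interval. We collect these differences in the series
\[
\Delta_\pp(z)=\sum_{k\ge1}\bigl(Z_k(\pp)-Z_{k-1}(\pp)\bigr)z^{k-1},
\]
which converges in a disc of radius greater than $1$. Only $\Delta_0$ and $\Delta_1$ will be needed. For a power series, $\|\cdot\|$ denotes the sum of the absolute values of the coefficients.

\begin{defn}\label{def:D}
A \emph{multiplier} is a series $m(z)=\sum_k m_kz^k$ with $1=m_0\ge m_1\ge\dots\ge0$ and $\|m\|<\infty$. The oscillator is \emph{threshold-dominated} if for some multiplier
\begin{equation}\label{D}
\|m\Delta_0\|+\|m\Delta_1\|<2c .
\end{equation}
It has a \emph{monotone memory} if $c/\Delta_1$ is a multiplier. It has a \emph{hard reset} if $R$ is constant.
\end{defn}

The choice $m=1$ gives the condition described in the introduction. For a monotone memory, the choice $m=c/\Delta_1$ turns \eqref{D} into $\|\Delta_0/\Delta_1\|<1$.

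\subsection{Network model}

We consider $N\ge2$ copies of the oscillator. When one or more of them reach $\Sigma$, a single pulse of strength $\eps>0$ is sent to all the others. We call this an \emph{event}. A receiving state $x$ jumps to $K_\eps(x)$, unless $K_{\eps'}(x)\in\Sigma$ for some $\eps'\in[0,\eps]$. In that case the oscillator is \emph{absorbed}: it is reset from the point $K_{\eps'}(x)$ and sends no additional pulse. For voltage pulses and a voltage threshold this is the usual rule.

The \emph{firing set} of the event consists of all oscillators that are reset. A member with $\eps'=0$ is a \emph{leader}. We say that an absorption occurs if a firing set has more than one element. The network \emph{synchronizes} if, after a finite time, all oscillators fire at every event and the differences between their states decay exponentially.

Initial states are taken in the tube
\[
U_\rho=\{(\pp,y):\ |y|\le\rho,\ -\rho<\pp<1+\ell(y)\},
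\]
where always $\eps\le\rho$ and $\rho$ is small. \emph{Almost all initial phases in $U_\rho$} means: for every choice of $y_1,\dots,y_N$ of norm at most $\rho$, Lebesgue almost all $(\pp_1,\dots,\pp_N)$ that give states in $U_\rho$. This includes almost all states on the cycle and, by Fubini's theorem, almost all states in $U_\rho^N$.

Constants $C$, rates $\lambda\in(0,1)$ and $O$-terms depend only on the oscillator and on $N$, and may change from line to line.

An interspike interval containing at most $2N$ pulses has length $1+O(\rho)$. Such an interval contains at most two spikes of any other oscillator whose intervals have that length. By induction, all interspike intervals are $1+O(\rho)$, and every oscillator fires at least once in any $2N$ consecutive events. Since $P$ contracts, at event number $e$ we have
\begin{equation}\label{eta}
|y_j|\le C\eta_e,\qquad \eta_e=\eps+\rho\lambda^e .
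\end{equation}
We call a time \emph{late} if $\rho\lambda^e\le\eps$.

\subsection{Phase space and firing map}

At time $t$ we describe oscillator $j$ by $X_j=(s_j,y_j)$, where $s_j=t+1-\pp_j$. This vector is constant between events, and the next event takes place at
\begin{equation}\label{time}
t=\min_j\bigl(s_j+\ell(y_j)\bigr).
\end{equation}
If $S$ is its firing set, the firing map is
\begin{equation}\label{map}
X_j'=X_j+\eps\,G(t+1-s_j,y_j,\eps)\quad(j\notin S),\qquad X_j'=\mathcal R(X_j,t)\quad(j\in S).
\end{equation}
Here $G$ is smooth and $G(\pp,0,0)=g(\pp):=(-Z(\pp),Y(\pp))$. The map $\mathcal R$ applies the partial pulse $K_{\eps'}$, followed by $(s,y)\mapsto(s+1,P(y))$. By P3 and the implicit function theorem, $\mathcal R$ extends smoothly to a neighborhood of $\{s=t,\ y=0\}$. It does not depend on $\eps$ and commutes with time translations.

Put $\bu=(1,0)$, $\bl=(1,l)$ and $\bA=\mathrm{diag}(1,A)$, so that $\bl\bA^{k-1}g=-Z_k$. At $s=t$, $y=0$, variations $\xi$ of $X$ and $\theta$ of $t$ change $\eps'$ by $(\bl\xi-\theta)/c$. The derivative of $\mathcal R$ there is therefore
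\begin{equation}\label{DR}
(\xi,\theta)\mapsto\theta\bu+\bM(\xi-\theta\bu),\qquad \bM=\bA\bigl(I+g(1)\bl/c\bigr).
\end{equation}
This equals $\bA\xi$ when $\theta=\bl\xi$. The formulas for the determinant and the inverse of a rank-one update give
\begin{equation}\label{res}
\det(I-z\bM)=\det(I-zA)\,\frac{\Delta_1(z)}{c},\qquad
\bl(I-z\bM)^{-1}\bu=\frac{c}{\Delta_1(z)} .
\end{equation}
Under \eqref{D} the constant term $c$ of $m\Delta_1$ dominates the other terms. Hence $\Delta_1$ has no zero in $|z|\le1$, and $\bM$ is stable. Whenever $\bM$ is stable, $|\cdot|_*$ denotes a norm in which it is a contraction. Oscillators that always fire together undergo the same maps \eqref{map}, so their differences then decay exponentially.

The sequence of firing sets $S_0,S_1,\dots$ is the \emph{itinerary}. Let $\cP_e$ be the finest partition of the oscillators in which each of $S_0,\dots,S_{e-1}$ lies in one block. Its blocks are the clusters that would exist if absorption were permanent. Event $e$ is \emph{regular} if $S_e$ is a block of $\cP_e$, and is a \emph{merger} if $\cP_{e+1}\ne\cP_e$. There are at most $N-1$ mergers, and we denote the final partition by $\cP$.

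An itinerary is \emph{locked} if it is eventually periodic and, from some point on, is divided into \emph{rounds} of regular events in each of which every block of $\cP$ fires exactly once. There are only countably many locked itineraries.

\subsection{Volleys}

For a set $B$ of oscillators write $\osc a=\max_{i,j\in B}|a_i-a_j|$, and let $\equiv$ denote equality up to a term that does not depend on $j\in B$. Put $r=\osc X$ and $r^y=\osc y$.

We say that $B$ is \emph{gathered} if its phases lie in $[\frac14,\frac34]$ and $r\le r_0$, where $r_0\ge\rho$ is a small constant. Each member then fires exactly once in the ensuing \emph{lap}, which ends half a time unit after the first of these spikes. The events of the network from the first to the last of these spikes form the \emph{volley}, and we number them $0,\dots,\bar q$. Suppose that member $j$ fires at time $t_j$, in event $q_j$ of the volley, after a partial pulse of strength $\eps'_j$. Set
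\[
p_j=q_j+\eps_j'/\eps,\qquad \bar p=\max_{j\in B}p_j .
\]
Note that $\osc q=\bar q\le\bar p\le C$.

\begin{lem}\label{lem:volley}
Let $X_j$ and $X_j^+$ be the states at the beginning and the end of the lap. Then
\begin{align}
X_j^+&\equiv\bA\bigl(X_j+\eps p_j\,g(1)\bigr)-\eps q_j\,g(0)+E_j,\label{V1}\\
t_j&\equiv\bl X_j-\eps c\,p_j+E_j',\label{V2}
\end{align}
where $\osc E+\osc E'\le C\cE$ and $\cE=\eps r+\rho\,(r^y+\eps\bar p)$. At late times $\rho$ may be replaced by $\eps$.
\end{lem}

\begin{proof}
A pulse outside the volley acts on all members at the same time, and multiplies their differences by $I+O(\eps)$. The volley lasts a time $O(r+\eps)$. During it, member $j$ receives a total strength $\eps p_j$ at phases $1+O(r+\rho)$, is reset, and then receives $\bar q-q_j$ pulses at phases $O(r+\rho)$. Replacing $G$ by $g(1)$ and $g(0)$, respectively, costs $O(\eps\bar p\,(r+\rho))$. At its reset, $t_j=s_j+\ell(y_j)$ and $\osc y\le C(r^y+\eps r+\eps\bar p)$. Replacing $P$ and $\ell$ by their linear parts changes differences by $O(\rho)$ times the last quantity. The final statement follows from \eqref{eta}.
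\end{proof}

\section{Main theorems}

We first show that a locked itinerary with two or more blocks is followed only by a null set of orbits. Absorption and synchronization are then proved by showing that the itineraries in question are locked.

\subsection{Absorption}

\subsubsection{Jacobian determinant along the phase directions}

If we prescribe the firing set and a leader for each of the first $e$ events, then \eqref{time} and \eqref{map} define a smooth map near every initial state that follows the prescription. We call this map a \emph{branch}. A \emph{variation} $\xi^e=(\xi^e_1,\dots,\xi^e_N)$ is either the image of a tangent vector under the branches along an orbit, or the difference of two orbits with the same itinerary. We write $\xi^s$ and $\xi^y$ for its two components.

The difference of two minima lies between the extreme differences of their terms. So in both cases \eqref{eta}--\eqref{DR} and the mean value theorem give
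\begin{equation}\label{var}
\xi^{e+1}=L_e\xi^e+O(\eta_e)|\xi^e|,
\end{equation}
where $L_e$ leaves $\xi_j$ unchanged for $j\notin S_e$, and
\begin{equation}\label{L}
(L_e\xi)_j=\theta\bu+\bM(\xi_j-\theta\bu)\quad(j\in S_e),\qquad
\theta=\sum_{i\in S_e}\omega_i\,\bl\xi_i ,
\end{equation}
for some convex weights $\omega_i$.

A smooth $N$-parameter family of initial states in $U_\rho^N$ is \emph{admissible} if it is an immersion whose tangent vectors satisfy $|\xi^y|\le\rho|\xi^s|$. Varying the initial phases at fixed $y_j$ gives an admissible family.

\begin{prop}\label{prop:null}
Assume \eqref{AW}. For every $\Gamma\ge1$ there is $\rho_1>0$ such that the following holds for $0<\eps\le\rho\le\rho_1$. Consider a locked itinerary with $k=|\cP|\ge2$. If it contains mergers, assume that $\bM$ is stable and that, for some integer $n_*\le\Gamma\rho/\eps$,
\begin{enumerate}
\item[(i)] every irregular event is a merger or follows one within $n_*$ events;
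\item[(ii)] all products of at most $n_*+1$ consecutive matrices $L_e$, with any convex weights, have norm at most $\Gamma$.
\end{enumerate}
Then, in any admissible family, the parameters that produce this itinerary form a null set.
\end{prop}

\begin{proof}
In this proof constants may depend on $\Gamma$.

\emph{Step 1: regular events.} Given a partition $\cQ$, choose a representative $i(B)$ in each block and define
\[
\sigma_B=\xi^s_{i(B)},\qquad
\kappa_B=|\xi^y_{i(B)}|+\Lambda\max_{j\in B}|\xi_j-\xi_{i(B)}|_*,\qquad
\kappa=\max_B\kappa_B .
\]
The maximum over $j$ is absent for a singleton. The norm $|\xi|$ is equivalent to $|\sigma|+\kappa$. We call $\alpha=\kappa/|\sigma|$ the \emph{slope} of $\xi$. A finite slope includes the assertion $\sigma\ne0$.

If $S_e=B$ is a block, then $L_e$ multiplies the differences within $B$ by $\bM$. It maps $\xi_{i(B)}$ to $\bA\xi_{i(B)}$, up to a term bounded by $C$ times these differences. For a large constant $\Lambda$, it therefore contracts $\kappa_B$ by a factor $\lambda<1$. As long as $\alpha\le1$, \eqref{var} gives
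\[
|\sigma'-\sigma|\le C(\alpha+\eta_e)|\sigma|,\qquad
\kappa'_B\le\lambda_B\kappa_B+C\eta_e|\sigma|,
\]
with $\lambda_B=\lambda$ for the block that fires and $\lambda_B=1$ for the others.

Every block fires within $2N$ events. Hence, if $\alpha_e$ and $\rho$ are below a small constant, then $\alpha_{e+2N}\le\sqrt\lambda\,\alpha_e+C\eta_e$, and the intermediate slopes are at most $2\alpha_e+C\eta_e$. So along any stretch of regular events a small initial slope $\alpha$ stays below $C(\alpha+\rho)$. If the stretch is infinite, then $\limsup_e\alpha_e\le C\eps$.

\emph{Step 2: mergers.} Fix an orbit with the given itinerary. We construct a $k$-dimensional subspace $V$ of the parameter space whose nonzero vectors have slope at most $C\rho$ with respect to $\cP$ at some event $e_0$ after which all events are regular. We start with the whole parameter space and the partition into singletons.

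Suppose that just before a merger $e$ we have a subspace of dimension $|\cP_e|$ with slopes at most $C\rho$. On it, $\sigma$ is an isomorphism. Restrict to the vectors for which $\sigma$ has equal entries on the blocks being merged. They form a subspace of dimension $|\cP_{e+1}|$, with slopes at most $C\rho$ with respect to $\cQ=\cP_{e+1}$. Thus $\xi^e=\bar\xi+O(\rho)|\bar\xi|$, where $\bar\xi_j=\sigma_B\bu$ for $j\in B\in\cQ$.

Consider the merger and the next $n_*$ events, stopping before the next merger if that comes first. All these firing sets lie within blocks of $\cQ$, so each $L_e$ fixes $\bar\xi$. The sum of the $\eta_e$ over these events is $O(\rho)$. By (ii), variation of constants in \eqref{var} shows that the variation stays within $O(\rho)|\bar\xi|$ of $\bar\xi$. By (i) the remaining events before the next merger are regular, and Step 1 applies. After at most $N-1$ repetitions we obtain $V$. The event $e_0$ can be chosen to depend only on the itinerary.

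\emph{Step 3: the determinant.} Take any orbit with the given itinerary, and a $k$-dimensional space of tangent variations with slopes at most $C\rho$ at $e_0$. By Step 1, eventually $\alpha_e\le C\eps$ and $|\sigma'-\sigma|\le C\eps|\sigma|$.

The members of a block undergo the same maps, at points whose distance tends to zero. So the difference of their variations is multiplied by $\bM+O(\eps)$ when they fire and by $I+O(\eps)$ otherwise, up to an error $o(|\sigma|)$ as $e\to\infty$. Since $\bM$ contracts, this difference is itself $o(|\sigma|)$.

Let the block $S$ fire. The $s$-coordinate of its leader increases by exactly $1$, and the variation of the firing time is $\sigma_S+O(\eps)|\sigma|$. Differentiating \eqref{map} gives
\[
\sigma_S'=\sigma_S+o(|\sigma|),\qquad
\sigma_B'=\sigma_B+\eps Z'(\pp_B)(\sigma_B-\sigma_S)+O(\eps^2)|\sigma|\quad(B\ne S),
\]
where $\pp_B$ is the phase of $B$ at the event. The logarithm of the determinant of $\sigma\mapsto\sigma'$ is thus
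\[
\eps\sum_{B\ne S}Z'(\pp_B)+O(\eps^2)+o(1).
\]
If $S$ and $B$ fire at times $t<t'$ in the same round, then $\pp_B(t)=1-(t'-t)+O(\eps)$ and $\pp_S(t')=t'-t+O(\eps)$. Let $a>0$ be the minimum of the left side of \eqref{AW}. The logarithm of the determinant over a round is then at least $\eps a\binom k2-C\eps^2-o(1)$. For small $\eps$ the determinant therefore grows exponentially in $e$.

\emph{Step 4: measure.} The parameters with the given itinerary form a Borel set. Split it into finitely many pieces according to the leaders before $e_0$, breaking ties by the least index. On a piece $\mathcal B$, the state at $e_0$ is given by a branch $\Psi$.

Take a point of $\mathcal B$ and its subspace $V$ from Step 2. On a small ball $\mathcal U$ around this point, continuity of $D\Psi$ shows that the following have slope at most $C\rho$: the derivatives of $\Psi$ along nonzero vectors of $V$, and the differences $\Psi(v)-\Psi(\tilde v)$ with $0\ne v-\tilde v\in V$.

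Let $\mathcal B'$ be the intersection of $\mathcal B\cap\mathcal U$ with a translate of $V$. For $e\ge e_0$ let $\Phi_e:\mathcal B'\to\R^k$ give the $s$-coordinates of the representatives after $e$ events. Step 1, applied to differences, shows that $\Phi_e$ is injective. Its image lies in a cube of side $C(e+1)$. On each of finitely many Borel pieces it is the restriction of a smooth map, whose absolute Jacobian we denote by $J_e$. The area formula gives
\[
\int_{\mathcal B'}\frac{J_e}{(e+1)^k}\le C^k .
\]
By Step 3 the integrand tends to infinity at every point. By Fatou's lemma $\mathcal B'$ is null, and by Fubini's theorem so is $\mathcal B\cap\mathcal U$. Countably many such balls cover $\mathcal B$.
\end{proof}

\subsubsection{Periodicity of the firing order}

For $d\ge1$, oscillators may overtake one another infinitely often without being absorbed. The next lemma shows that they can only do so periodically.

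\begin{lem}\label{lem:periodic}
Suppose that $\delta:=Z(1)-Z(0)>0$ and that $\eps$ is small. Then every orbit without absorptions has a locked itinerary.
\end{lem}

\begin{proof}
We work at late times, when $y_j=O(\eps)$. Since there are no absorptions, $p=q$ in Lemma \ref{lem:volley}. For a gathered pair $\{i,j\}$, \eqref{V1} shows that $D=s_i-s_j$ changes in one lap by
\[
-\eps\delta\,(q_i-q_j)+O(\eps|D|+\eps^2).
\]
The nonzero bounded integer $q_i-q_j$ has the sign of $t_i-t_j=D+O(\eps)$. So there is a constant $r_2>0$ such that $|D|$ decreases by at least $\eps\delta/2$ whenever $C\eps\le|D|\le r_2$. For smaller $|D|$ it changes by $O(\eps)$.

Consequently the oscillators eventually fall into groups. Phases within a group agree modulo $1$ up to $O(\eps)$, and phases in different groups stay at least $r_2/2$ apart. The groups fire their volleys in a fixed cyclic order, which provides the rounds. It remains to show that the order $q(n)$ in the $n$-th volley of a group $B$ is eventually periodic.

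Fix $j_0\in B$. Put $x_j(n)=(X_j-X_{j_0})/\eps$ at the beginning of lap $n$, and $\tilde q_j=q_j-q_{j_0}$. Then $x(n)$ is bounded, and by \eqref{V1}
\begin{equation}\label{xrec}
x_j(n+1)=\bA x_j(n)+\tilde q_j(n)\bigl(\bA g(1)-g(0)\bigr)+O(\eps).
\end{equation}
By \eqref{V2}, $q_j>q_i$ implies $\bl(x_j-x_i)\ge c/2$. Hence there is a constant $\nu>0$ such that $|x(n)-x(n')|\le\nu$ implies $q(n)=q(n')$.

Let $\nu'$ be a much smaller constant. By the pigeonhole principle there are $n_0$ and $1\le h\le h_0(\nu')$ such that $w(n)=x(n+h)-x(n)$ satisfies $|w(n_0)|\le\nu'$. Suppose that $|w(n')|\le\nu$ for $n_0\le n'\le n$, so that $q(n'+h)=q(n')$ in this range. Since $A$ contracts, \eqref{xrec} gives $|w^y(n+1)|\le C(\nu'+\eps)$. It also gives
\[
w^s(n+1)=-\delta\sum_{n'=n+1}^{n+h}\tilde q(n')+O(h\eps)
=-\delta\sum_{n'=n_0}^{n_0+h-1}\tilde q(n')+O(h\eps)=w^s(n_0)+O(h\eps).
\]
Thus $|w(n+1)|\le C(\nu'+h_0\eps)$. This is at most $\nu$ if first $\nu'$ and then $\eps$ are chosen small. By induction, $q(n+h)=q(n)$ for all $n\ge n_0$.
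\end{proof}

\subsubsection{Main result}

\begin{thm}\label{thm:abs}
Let the oscillator satisfy P1--P3 and \eqref{AW}, and let $N\ge2$. There are $\rho,\eps_+>0$ such that, for $0<\eps\le\eps_+$, an absorption occurs for almost all initial phases in $U_\rho$.
\end{thm}

\begin{proof}
Integrating \eqref{AW} gives $Z(1)>Z(0)$. By Lemma \ref{lem:periodic}, an orbit without absorptions follows one of countably many locked itineraries. These have no mergers and $|\cP|=N\ge2$, so Proposition \ref{prop:null} applies to each of them.
\end{proof}

\subsection{Synchronization}

We now show that under \eqref{D} a cluster can break up only for a limited time.

\begin{lem}\label{lem:capture}
Assume \eqref{D}. There is $r_1>0$ such that the following holds for small $\rho$. Let $B$ be gathered at time $t_0$, with $r=r(0)\le r_1$. Let $t_1\le\infty$ be the first later time at which a member of $B$ fires together with a non-member. Then:
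\begin{enumerate}
\item[(i)] up to and including time $t_1$, the phases in $B$ agree modulo $1$ to within $C(r(0)+\eps)$;
\item[(ii)] after time $t_0+C(1+r(0)/\eps)$ and before $t_1$, the members of $B$ fire only all at once.
\end{enumerate}
\end{lem}

\begin{proof}
Consider laps $n=0,\dots,n_1-1$ that end before $t_1$ and begin with $r(n)\le r_0$. All sums over $n$ run over this range. Put
\[
W=\sum_n\eps\bar p(n),\qquad W^y=\sum_n r^y(n),\qquad \cE_*=\sum_n\cE(n).
\]
The first event of each volley has a leader in $B$. For this leader $p_j=0$ and $t_j$ is minimal. Since $q_j\le p_j\le q_j+1$, the maximum of $p_j$ is attained by a member that fires last. Hence
\begin{equation}\label{key}
\osc p=\bar p\ge\osc q,\qquad \osc(t+\eps c\,p)=\osc t+\eps c\,\bar p .
\end{equation}

We denote generating series in $n$ by hats. Solving \eqref{V1} and substituting in \eqref{V2}, we obtain for the coefficients of order less than $n_1$
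\[
(1-z)\hat t_j\equiv-\eps\Delta_1\hat p_j+\eps z\Delta_0\hat q_j+\hat h_j,
\]
where
\[
\hat h_j=(1-z)\,\bl(I-z\bA)^{-1}\bigl(X_j(0)+z\hat E_j\bigr)+(1-z)\hat E_j' .
\]
The series $(1-z)(I-z\bA)^{-1}$ has summable coefficients, so $\sum_n\osc h(n)\le C(r(0)+\cE_*)$.

Multiply by the multiplier $m$, and write
\[
(1-z)m=1-\sum_{k\ge1}\pi_kz^k,\qquad
m\Delta_1=c+\sum_{k\ge1}\alpha_kz^k,\qquad
zm\Delta_0=\sum_{k\ge1}\beta_kz^k .
\]
Here $\pi_k\ge0$ and $\sum\pi_k=1$. We get
\[
t_j(n)+\eps c\,p_j(n)\equiv\sum_{k=1}^n\bigl[\pi_kt_j(n-k)-\eps\alpha_kp_j(n-k)+\eps\beta_kq_j(n-k)\bigr]+(m*h_j)(n).
\]
Take oscillations, use \eqref{key}, and sum over $n$. The terms $\osc t$ on the right are bounded by those on the left, and there remains
\[
\Bigl(c-\sum_{k\ge1}\bigl(|\alpha_k|+|\beta_k|\bigr)\Bigr)W\le C(r(0)+\cE_*).
\]
The factor on the left is positive by \eqref{D}. Since $A$ contracts, the $y$-component of \eqref{V1} gives $W^y\le C(r(0)+W+\cE_*)$. Therefore
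\begin{equation}\label{WW}
W+W^y\le C(r(0)+\cE_*).
\end{equation}

Next we bound the errors. By \eqref{V2},
\begin{equation}\label{rb}
r\le C(\osc t+r^y+\eps\bar p).
\end{equation}
Also $\osc t\le Cr_0\bar p$, because $\osc t=0$ unless $\bar p\ge\bar q\ge1$. It follows that $\cE\le Cr_0(r^y+\eps\bar p)$. For small $r_0$, \eqref{WW} now gives
\[
W+W^y+\cE_*\le Cr(0).
\]
The powers of $\bA$ are bounded, so \eqref{V1} yields $r(n_1)\le Cr(0)$. Choose $r_1$ with $Cr_1\le r_0$. By induction on $n_1$, these estimates hold for all laps that end before $t_1$. Within one lap the phase differences change by $O(\eps)$ modulo $1$, and (i) follows.

Choose a constant $\nu>0$ so small that the following holds. If $\osc X\le\nu\eps$ in the norm $|\cdot|_*$ at the beginning of a lap, and a member leads the first event of the volley, then all members fire in that event. This is possible because $c>0$. Before $t_1$ such a lap contracts $\osc X$ in the norm $|\cdot|_*$, so the inequality persists.

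It remains to count the laps in which the inequality fails. At most $W/\eps$ laps have $\bar q\ge1$. By \eqref{rb}, the sum of $r(n)$ over the other laps is at most $Cr(0)$. So the inequality fails in at most $Cr(0)/\eps$ laps, which proves (ii).
\end{proof}

\begin{lem}\label{lem:products}
If the oscillator has a monotone memory and $\bM$ is stable, then all products of consecutive matrices $L_e$, with any convex weights, are bounded by a constant.
\end{lem}

\begin{proof}
Apply the product to a vector $\xi^0$. Suppose that oscillator $j$ has fired $n$ times, and let $\theta_1,\dots,\theta_n$ be the values of $\theta$ in \eqref{L} at these events. Then
\[
\xi_j=\bM^n\xi^0_j+\sum_{k=1}^n\bM^{k-1}(I-\bM)\bu\;\theta_{n+1-k}.
\]
With $m=c/\Delta_1$, \eqref{res} gives $\bl\bM^{k-1}(I-\bM)\bu=m_{k-1}-m_k$. These numbers are nonnegative and sum to $1$. After $e$ events we have $n\ge e/(2N)-1$ for every oscillator. So the next value of $|\theta|$ exceeds the maximum of the earlier ones by at most $C\lambda^e|\xi^0|$. Thus all $|\theta|$, and with them all $|\xi_j|$, are at most $C|\xi^0|$.
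\end{proof}

\begin{thm}\label{thm:sync}
Let the oscillator satisfy P1--P3 and \eqref{AW}, and let $N\ge2$.
\begin{enumerate}
\item[(a)] If it has a hard reset, there are $\rho,\eps_+>0$ such that for $0<\eps\le\eps_+$ the network synchronizes for almost all initial phases in $U_\rho$.
\item[(b)] The same holds if it has a monotone memory and $\|\Delta_0/\Delta_1\|<1$.
\item[(c)] If it is threshold-dominated, then for every $L\ge1$ there is $\eps_+>0$ such that for $0<\eps\le\eps_+$ the network synchronizes for almost all initial phases in $U_{L\eps}$.
\end{enumerate}
\end{thm}

\begin{proof}
We show that every orbit is eventually regular, and that Proposition \ref{prop:null} applies to its itinerary if $|\cP|\ge2$. These orbits then form a countable union of null sets. The remaining orbits have $|\cP|=1$ and synchronize, since $\bM$ is stable.

In case (a) we have $A=0$, $l=0$ and $c=Z(1)$, so $\bM=0$. Oscillators that fire together have equal states from then on. Hence the only irregular events are mergers, and we may take $n_*=0$. After the last merger the blocks behave as a network of $|\cP|$ oscillators without absorptions. By Lemma \ref{lem:periodic} the itinerary is locked.

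In cases (b) and (c) condition \eqref{D} holds. We claim that the phases within any block always agree modulo $1$ to within $C\rho$, and argue by induction on the mergers. At a merger, each of the merging blocks has a member that fires. So all phases of the new block are $O(\rho)$ modulo $1$, and they continue to agree to within $C\rho$ for half a time unit. If the block has not merged again by then, it is gathered with $r\le C\rho$. Lemma \ref{lem:capture}(i) proves the claim up to its next merger. The constant grows at most $N-1$ times, so for small $\rho$ the lemma remains applicable.

Lemma \ref{lem:capture}(ii) now gives hypothesis (i) of Proposition \ref{prop:null}, with $n_*\le C\rho/\eps$. Hypothesis (ii) follows from Lemma \ref{lem:products} in case (b). In case (c) we take $\rho=L\eps$. Then $n_*\le CL$, and (ii) holds with a constant $\Gamma$ that depends on $L$ but not on $\eps$.

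Finally, consider late times after the last irregular event. If two blocks had phases within $r_1/C$ of each other modulo $1$, their union would be gathered with $r\le r_1$ within one time unit. Lemma \ref{lem:capture} would then produce another merger. So the blocks keep a fixed distance, and they fire in a fixed cyclic order. The itinerary is locked.
\end{proof}

For $d=0$, part (a) is the theorem of \cite{AW} for smooth phase transition curves.

The result also gives information far from the cycle. Let $\mathcal W$ be the open set of states off $\Sigma$ whose uncoupled trajectories meet $\Sigma$ only transversally, are always reset to points off $\Sigma$, and converge to the cycle.

\begin{cor}
In cases (a) and (b), draw the initial state from any absolutely continuous distribution on $\mathcal W^N$. Then the probability of synchronization tends to $1$ as $\eps\to0$.
\end{cor}

\begin{proof}
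For almost every $x\in\mathcal W^N$ no two uncoupled spikes coincide. Choose a time, not a spike time, at which all uncoupled states lie in the interior of $U_\rho$. For small $\eps$, the evolution up to this time is smooth on a fixed neighborhood of $x$ and is $C^1$-close to the uncoupled evolution. Foliate the neighborhood by shifting each oscillator along its own flow line. The images of the leaves are admissible families, and the proof of Theorem \ref{thm:sync} applies to any admissible family. So almost every point of the neighborhood synchronizes once $\eps$ is small. Finitely many such neighborhoods carry probability arbitrarily close to $1$.
\end{proof}

\subsection{Failure of synchronization}

Let $Z$ be any smooth function with $Z(1)>0$, and let $0<c<Z(1)$. Define a planar oscillator by \eqref{normal}, with
\begin{equation}\label{ex}
\ell(y)=y,\qquad P(y)=0,\qquad K_\eps(\pp,y)=\bigl(\pp+\eps Z(\pp),\,y+\eps Y(\pp)\bigr).
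\end{equation}
Here $Y$ is smooth, vanishes for $\pp\le9/10$, and has $Y(1)=Z(1)-c$. This oscillator satisfies P1--P3, has iPRC $Z$, and is back on the flow line of its cycle after every reset. We have
\[
\Delta_0=Z(0),\qquad \Delta_1=c+(Z(1)-c)z,\qquad \bM\bu=-\mu\bu,\quad \mu=\frac{Z(1)}{c}-1 .
\]

\begin{thm}\label{thm:fail}
Consider the oscillator \eqref{ex}, with initial states on the cycle.
\begin{enumerate}
\item[(a)] Let $c<Z(1)/2$ and $N\ge2$. For all small $\eps$ and almost all initial phases, no two oscillators fire together from some time on.
\item[(b)] Let $Z(\pp)=\pp+3\sin^2(3\pi\pp)$, which satisfies \eqref{AW}, and let $c=1/4$, $N=3$. For all small $\eps$ there is a nonempty open set of initial phases for which one oscillator stays forever at phase distance at least $1/7$ from the other two.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Here $\mu>1$. Suppose that $i$ and $j$ fire together from some time on. After each common reset, $y_i=y_j=0$ and $D=s_i-s_j=O(\eps)$. By \eqref{map} and \eqref{DR}, the next common reset replaces $D$ by $(-\mu+O(\eps))D$. Hence $D=0$. There are countably many branches, so it suffices to show that on each of them the map from the initial phases to $(s_1,\dots,s_N)$ is a local diffeomorphism.

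We prove by induction that nonzero initial phase variations satisfy $\xi^s\ne0$ and $|\xi^y|\le Q\eps|\xi^s|$, for a constant $Q$. Up to errors $O(|\xi^y|+\eps|\xi|)$, an event with leader $i$ replaces $\xi^s_j$ by $\xi_i^s-\mu(\xi_j^s-\xi_i^s)$ for $j\in S$, and leaves the other entries unchanged. This linear map is invertible. So if $Q\eps$ is small, $|\xi^s|$ shrinks at most by a fixed factor per event.

The component $\xi_j^y$ vanishes initially and after each firing of $j$. It changes by $O(\eps)|\xi|$ at each of the at most $2N$ events before the next firing. Thus $|\xi^y|\le C\eps|\xi^s|$ with $C$ independent of $Q$, and the induction closes with $Q=C$.

(b) We have $Z'(\pp)+Z'(1-\pp)=2$, $Z(0)=0$ and $Z(1)=1$. Observe the network just after oscillator 3 fires. Put $\psi=(\pp_1+\pp_2)/2$ and $x=|\pp_1-\pp_2|/\eps$. Suppose that all $y_j=0$, that $\psi$ lies within $O(\eps)$ of $[\frac23,\frac56]$, and that $x\le7/8$. Then all $y_j$ vanish again at the next observation.

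The later oscillator of the pair is absorbed when $x$ is below a value $\frac14+O(\eps)$. In the volley it gains a phase $\eps\min(4x,1)+O(\eps^2)$, while the earlier one gains $O(\eps^2)$. Hence
\[
|x'-\min(3x,1-x)|\le C\eps .
\]
With this constant $C$, the interval $[\frac14-2C\eps,\frac34+C\eps]$ is invariant for $x$. On it the gain of the later oscillator is $\eps+O(\eps^2)$. An absorption is followed by $x'=\frac34+O(\eps)$, so absorptions never occur in two consecutive laps.

If the pair emits $n\in\{1,2\}$ pulses, then
\[
\psi'=\psi+\eps\bigl[\tfrac12+Z(\psi)-nZ(1-\psi)\bigr]+O(\eps^2).
\]
Over two laps the mean of $n$ is $\frac32$ or $2$. The mean of the bracket is therefore at least $\frac12$ at $\psi=\frac23$, and at most $\frac12+\frac{23}6-\frac{19}4=-\frac5{12}$ at $\psi=\frac56$. For small $\eps$, the interval $[\frac23,\frac56]$ is thus invariant for $\psi$ under two laps. An open set of initial phases has $(\psi,x)\in(\frac23,\frac56)\times(\frac14,\frac34)$ at the first observation. For these, the phase distance stays at least $\frac16-O(\eps)$.
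\end{proof}

Suppose that $Z$ satisfies \eqref{AW} and $Z(0)=0$. For the family \eqref{ex} and $m=1$, the left side of \eqref{D} equals $Z(1)$. So the network synchronizes for almost all initial phases if $c>Z(1)/2$, and for almost none if $c<Z(1)/2$. In particular, the constant $2$ in \eqref{D} cannot be increased.

\section{Synchronization of networks of adapting and resonant neurons}\label{sec:neurons}

In this section the threshold is a fixed voltage, and the pulses are $v\mapsto v+\eps$.

An integrate-and-fire neuron with $d\ge1$ spike-triggered adaptation currents is given by
\begin{equation}\label{adapt}
\dot v=f(v)-\sum_{i=1}^dw_i,\qquad \dot w_i=-a_iw_i ,
\end{equation}
with $f$ smooth. At the threshold $\overline v$ it is reset by $v\mapsto\underline v$ and $w_i\mapsto w_i+b_i$, where $a_i,b_i>0$. Suppose that it has a periodic orbit with one spike per period and $\dot v(0)\ge0$ just after the reset. Rescale time so that the period is $1$, and put
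\[
H(\pp)=\exp\int_\pp^1f'(v(t))\,dt .
\]

\begin{cor}\label{cor:adapt}
Such an orbit is stable, and its iPRC is a positive multiple of $H$. If $H$ satisfies \eqref{AW}, in particular if $f'<0$, then the conclusion of Theorem \ref{thm:sync}(b) holds.
\end{cor}

\begin{proof}
Differentiating \eqref{adapt} gives $(H\dot v)^{\textstyle\cdot}=H\sum a_iw_i>0$. Hence $\dot v>0$ on $(0,1]$, so P1 and P3 hold with $c=1/\dot v(1)$. Moreover
\begin{equation}\label{id}
cH(0)\dot v(0)+c\int_0^1H\sum_i a_iw_i\,dt=1 .
\end{equation}
In the coordinates $w$ on $\Sigma$,
\[
A_{ij}=e^{-a_i}\delta_{ij}-\phi_i\chi_j,\qquad \phi_i=a_iw_i(1)>0,\qquad \chi_j=c\int_0^1H(t)e^{-a_jt}\,dt>0 .
\]
This matrix is diagonally similar to the symmetric matrix $\mathrm{diag}(e^{-a_i})-\zeta\zeta^{T}$, with $\zeta_i^2=\phi_i\chi_i$. Since $w_i(1)<w_i(0)$, \eqref{id} gives $|\zeta|^2<1$. The eigenvalues of $A$ therefore lie in $(-1,1)$, which is P2.

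To first order, a pulse at phase $\pp$ has the same effect as a pulse of strength $\eps H(\pp)$ at phase $1$. Hence $Z=Z(1)H$ and $\Delta_0=H(0)\Delta_1$.

Now linearize the threshold condition in the displacements $\theta_n$ of the spike times. With a pulse at phase $1$ of the interval ending in spike $0$, we find
\[
\theta_n=\sum_{k\ge1}\pi_k\theta_{n-k}-\eps c\,\delta_{n0},
\]
where
\[
\pi_k=cH(0)\dot v(0)\,\delta_{k1}+c\int_0^1H(t)\sum_ia_ib_ie^{-a_i(t+k-1)}\,dt .
\]
The $\pi_k$ are positive, decay exponentially, and sum to $1$ by \eqref{id}. Thus
\[
\frac{c}{\Delta_1(z)}=\frac{1-\sum_k\pi_kz^k}{1-z}=\sum_{k\ge0}\Bigl(\sum_{j>k}\pi_j\Bigr)z^k
\]
is a multiplier, and $Z(1)=\Delta_1(1)>0$. Finally, \eqref{AW} gives $\|\Delta_0/\Delta_1\|=H(0)<H(1)=1$. If $f'<0$, then $H'=-f'(v)H>0$ and \eqref{AW} holds.
\end{proof}

\begin{cor}
Consider Peskin's model $f(v)=S-\gamma v$, with $S>\gamma>0$, $\underline v=0$ and $\overline v=1$. Add any number of adaptation currents, with arbitrary rates $a_i>0$ and $\sum b_i\le\gamma$. Then the neuron has a stable cycle, and for every $N$ the weakly coupled network synchronizes for almost all initial phases in a fixed neighborhood of it.
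\end{cor}

\begin{proof}
For a trial period $T$, solve \eqref{adapt} with $v(0)=0$ and $w_i(0)=b_i/(1-e^{-a_iT})$. Then $v(T)<1$ for small $T$, and $v(T)\to S/\gamma>1$ as $T\to\infty$. So $v(T)=1$ for some $T$. Since $e^{\gamma t}\dot v$ is strictly increasing, this is the first threshold crossing and $\dot v(T)>0$. Hence $\dot v(0)=\dot v(T)+\gamma-\sum b_i>0$, and Corollary \ref{cor:adapt} applies.
\end{proof}

The resonate-and-fire neuron \cite{Izh,CGL} is given by
\[
\dot v=-\gamma(v-v_0)-w,\qquad \dot w=(v-v_0)-\gamma w,\qquad\gamma>0 .
\]

\begin{cor}
Suppose that this neuron has a hard reset, and a cycle that crosses the threshold transversally from below with period $T\le\pi$. Then the conclusion of Theorem \ref{thm:sync}(a) holds.
\end{cor}

\begin{proof}
With $u=T(1-\pp)$, the iPRC is a positive multiple of $e^{-\gamma u}\cos u$. So $Z'$ is a positive multiple of $h(u)=e^{-\gamma u}\sin(u+\beta)$, where $\beta=\arctan\gamma$. For $T/2\le u\le T$,
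\begin{align*}
h(u)+h(T-u)={}&2e^{-\gamma u}\sin(T/2+\beta)\cos(u-T/2)\\
&+\bigl(e^{-\gamma(T-u)}-e^{-\gamma u}\bigr)\sin(T-u+\beta).
\end{align*}
Both terms are nonnegative. The first is positive at $u=T/2$, and the second for $u>T/2$. This proves \eqref{AW}.
\end{proof}

\section{Summary and Discussion}

For weakly pulse-coupled threshold-and-reset oscillators near their cycle, the two halves of the Mirollo--Strogatz mechanism depend on different data. Absorption is governed by the iPRC alone: condition \eqref{AW} forces it in every dimension. Whether absorbed oscillators stay together depends on how a pulse near threshold is distributed over the following interspike intervals, which the iPRC does not record. Condition \eqref{D} controls this through responses that can be measured on a single oscillator. Theorem \ref{thm:fail} shows that such a condition is needed even for arbitrarily weak coupling and a cycle with Floquet multiplier zero.

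Our results have limits. Condition \eqref{D} is sufficient and has an optimal constant, but it is not necessary: a hard reset with $Z(0)<-Z(1)$ violates it and is still covered by Theorem \ref{thm:sync}(a). In case (c) of that theorem the neighborhood of the cycle shrinks with $\eps$. Far from the cycle we obtain, in cases (a) and (b), synchronization with probability tending to $1$ rather than almost surely. Strong coupling, additive pulses, and adapting neurons whose voltage dips after the reset are not treated by our corollaries.

\end{document}
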